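\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,dsfont}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Memory Lower Bounds from Two Messages,\\ and the $\sqrt{T}$ Barrier in Bandit Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a general lower bound on the memory needed to learn from a stream. Give the hidden parameter to Alice and a single example to Bob. Alice sends $a$ bits and Bob replies with $b$ bits. If Alice then has advantage at most $\delta$ in telling a real example from a null one, and likelihood ratios are bounded, then every streaming algorithm needs $\Omega(ab)$ bits of memory or $\min(1/\delta,2^a)^{\Omega(1)}$ examples to tell the two apart. This hypothesis is strictly weaker than the two-source extractor condition of Garg, Raz and Tal, and the theorem has a partial converse.

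We use it to locate the memory threshold of bandit multiclass learning. On separable i.i.d.\ streams in dimension $d$, with polynomial horizon $T$ and a large enough constant number of classes, every learner with $d^{2-\epsilon}$ bits makes $d^{-\epsilon}\sqrt{dT}$ mistakes. Nearly linear memory already gives $O(\sqrt{dT})$ mistakes, and nearly quadratic memory gives $O(d\log d)$. Thus no learner with $d^{2-\epsilon}$ bits has the small-loss bound asked for by Beygelzimer, Orabona and Zhang, or a polynomial mistake bound on separable data. No hardness assumption is used.
\end{abstract}

\section{Introduction}

A multiclass learner with bandit feedback sees a feature vector, names one of $k$ labels, and is told only whether it was right. \citet{KST08} posed this problem for linear predictors and designed the Banditron. \citet{AR09} asked for an efficient algorithm with $\tilde O(\sqrt T)$ regret against a surrogate loss.\footnote{We write $\tilde O$ for bounds up to logarithmic factors.} \citet{BOZ17} answered with the second-order algorithm SOBA, and further solutions appear in \cite{FKLMS18,vdH20}.

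SOBA's guarantee grows like $\sqrt T$ even on data separable with a margin, where the full-information Perceptron makes a bounded number of mistakes. This led \citet{BOZ17} to two questions. Can an efficient learner replace $T$ by the loss of the competitor? Can it have a finite mistake bound on separable data? Inefficient learners have polynomial mistake bounds \cite{KST08,DH13}. The kernel method of \citet{BPS19} has a finite but superpolynomial bound, and it stores the examples on which it updates. \citet{ME26} obtain a polynomial bound by a gradient method that may make a second query in a round, which the bandit protocol does not allow.

We show that the $\sqrt T$ rate is forced by any memory budget polynomially below quadratic. This covers the Banditron, the diagonal version of SOBA, low-rank sketches of its matrix, and arbitrary nonlinear predictors whose state fits in the budget. Throughout this range, the Banditron's rate on separable data is essentially optimal in both $d$ and $T$ (Theorem~\ref{thm:bandit}).

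The standard tool for such statements is the theorem of \citet{GRT18}, which needs the learning problem to be a good two-source extractor. Our separable instances are not. Our main result (Theorem~\ref{thm:main}) replaces this condition by the hardness of a communication game with two messages and one example. Informally, it says that if no large subclass of parameters lets examples be usefully compressed one at a time, then they cannot be usefully compressed jointly either.

\section{Definitions and Settings}

We write $[k]=\{1,\dots,k\}$, and $w\odot x$ for the coordinatewise product. On the cube $\{\pm1\}^N$, densities, norms and Fourier coefficients $\hat f(I)=\E[f\chi_I]$ refer to the uniform measure, where $\chi_I(z)=\prod_{i\in I}z_i$.

\paragraph{Bandit learning.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item The learner is shown $x_t\in\{\pm1\}^d$, whose label $y_t\in[k]$ is hidden.
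\item It draws a prediction $\tilde y_t$ from a distribution determined by $t$, $x_t$ and its state.
\item It observes $\one[\tilde y_t\ne y_t]$. It then draws its next state from a distribution determined by this bit, $t$, $x_t$, $\tilde y_t$ and its state.
\end{enumerate}
The learner has \emph{$S$ bits of memory} if it has at most $2^S$ states. Time and workspace within a round are unlimited. Its number of mistakes is $M_T=\sum_t\one[\tilde y_t\ne y_t]$.

A stream is \emph{$B$-separable} if some $U\in\R^{k\times d}$ with $\|U\|_F\le B$ satisfies $(Ux_t)_{y_t}\ge(Ux_t)_i+1$ for all $t$ and all $i\ne y_t$. Every loss $L_\eta(U)$ in the family of \cite{BOZ17} is then zero.

\paragraph{Testing.} A \emph{testing problem} consists of a prior $\rho$ on a finite set $\cW$ of keys, a null distribution $Q$ with full support on a finite set $\cX$, and a distribution $P_w$ on $\cX$ for each key. We put
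\[
D_w=P_w/Q,\qquad \psi_w=D_w-1,\qquad \lambda=\log_2(2\Lambda),
\]
where $\Lambda\ge1$ is an upper bound on every $D_w(x)$. Thus $|\psi_w|\le\Lambda$. For learning a Boolean function against the null of random labels, $\Lambda=2$.

A \emph{program} with $S$ bits starts from a fixed state and reads $T$ examples in one pass. It keeps one of at most $2^S$ states between examples, and finally accepts or rejects. Its transitions are arbitrary, and may be random and depend on time. In the \emph{real} experiment, $w\sim\rho$ and the examples are i.i.d.\ from $P_w$. In the \emph{null} experiment, $w\sim\rho$ and they are i.i.d.\ from $Q$. The program's \emph{advantage} is the absolute difference between its two acceptance probabilities.

\paragraph{The two-message game.} Alice holds $w\sim\rho$ and Bob holds one example $x$. They share random coins. Alice sends $a$ bits, Bob replies with $b$ bits, and Alice accepts or rejects. Let $\adv(a,b)$ be the largest possible difference between her acceptance probabilities when $x\sim P_w$ and when $x\sim Q$. By averaging, a deterministic protocol attains it.

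\section{A History of Memory Bounds}

We first record what linear and quadratic memory can do. The algorithms are the Perceptron and variants of two algorithms of \citet{KST08}. We only add a count of their memory.

\begin{theorem}\label{thm:upper}
Fix $k$ and $B$. On $B$-separable streams:
\begin{enumerate}
\item with full information, $O(d\log d)$ bits suffice for $M_T=O(d)$;
\item with bandit feedback, $O(d\log d)$ bits suffice for $\E[M_T]=O(\sqrt{dT})$;
\item with bandit feedback, $O(d^2\log d)$ bits suffice for $M_T=O(d\log d)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app}.

Learning with limited memory or communication was studied by \citet{Sha14} and by \citet{SVW16}. The latter asked how the two constraints are related, and conjectured that parities need quadratic memory. \citet{Raz16} proved this conjecture, and general criteria followed \cite{Raz17,MM18,BOY18,GRT18}.

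The criterion of \citet{GRT18} concerns the sign matrix whose rows are unlabeled examples and whose columns are keys. Suppose that every submatrix with at least a $2^{-b_1}$ fraction of the rows and a $2^{-a_1}$ fraction of the columns has bias at most $\delta_1$. Then learning needs $\Omega(a_1b_1)$ bits or $\min(1/\delta_1,2^{a_1},2^{b_1})^{\Omega(1)}$ examples. \citet{GKR20} proved related bounds for testing.

This criterion is poorly suited to labels that depend on a few inner products $\langle w,x\rangle$. Fixing $O(\sqrt d)$ coordinates of both $w$ and $x$ shifts an inner product by many standard deviations. This creates constant bias already at $a_1=b_1=O(\sqrt d)$, where $a_1b_1$ is only linear in $d$.

For Gaussian problems with a hidden direction, \citet{DH24} proved memory tradeoffs at small signal strength. A recent paper \cite{MST27} extends the extractor method and obtains nearly quadratic bounds for a family of such problems that satisfy a smoothing condition. The criterion below applies to arbitrary finite testing problems. In particular it allows the hard margins that separability requires.

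\section{Memory Lower Bounds from Two Messages}

\begin{theorem}\label{thm:main}
Consider any testing problem and integers $a\ge6$ and $b\ge8\lambda$. Every program with
\[
S\le\frac{ab}{64\lambda}
\]
bits that reads $T$ examples has advantage at most
\[
24\,\Lambda^2T^4\adv(a,b)+3\,T^2\,2^{-a/16}.
\]
\end{theorem}

Its consequence for bandit learning is the following.

\begin{theorem}\label{thm:bandit}
For every $\epsilon\in(0,1)$ and $C\ge1$ there are constants $k$, $B$ and $d_0$ with the following property. Let $d\ge d_0$ and $d\le T\le d^C$. Every bandit learner with at most $d^{2-\epsilon}$ bits of memory satisfies
\[
\E[M_T]\ge d^{-\epsilon}\sqrt{dT}
\]
on some i.i.d.\ $B$-separable stream with $k$ classes.
\end{theorem}

By Theorem~\ref{thm:upper}, both the memory threshold and the number of mistakes are tight up to factors $\tilde O(d^\epsilon)$. Since $C$ is arbitrary, no learner with $d^{2-\epsilon}$ bits can guarantee
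\[
\E[M_T]\le F(k,B)\,d^{c}\,T^{1/2-c'}
\]
on separable streams, for any function $F$ and absolute constants $c,c'>0$. In particular, such a learner has no polynomial mistake bound. Nor does it have the bound $L_\eta(U)+\tilde O(\sqrt{kdL_\eta(U)}+kd)$ asked for in \cite{BOZ17}.

The proof of Theorem~\ref{thm:main} runs as follows. Condition the null experiment on reaching a given state. This tilts the law of each earlier example. A steep tilt may reveal about $\lambda$ bits about the key, but it uses up about $b$ bits of the state. Steep tilts therefore reveal $O(S\lambda/b)$ bits in total.

It remains to show that mild tilts reveal almost nothing. An extractor condition would give this for every mild tilt and every sufficiently uncertain key. We need it only for the tilts that the program actually produces. The square of the relevant correlation can be tested with a short summary of two states. A hybrid argument shows that such summaries are nearly independent of the key.

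Stopping the computation when it first knows too much is an idea of Raz \cite{Raz17}. Hybrid arguments for testing with bounded memory appear in \cite{GKR20}.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}, draw general consequences in Section~\ref{sec:cons}, and prove Theorem~\ref{thm:bandit} in Section~\ref{sec:bandit}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put
\[
\delta=\adv(a,b),\qquad K=\frac{a-3}{2}\ge\frac a4,\qquad m=\frac{b-3}{2}\ge\frac b4,\qquad\theta=\frac{\lambda}{m}\le\frac12 .
\]
We begin with a standard use of rejection sampling.

\begin{lemma}\label{lem:reject}
Let $w\sim\rho$, $z$ and $u$ be independent. Suppose that $0\le f_z(w)\le2^{a-3}$ and $0\le\Gamma_{z,u}(x)\le2^{b-3}$. Suppose also that $\E_zf_z(w)\le1$ for every $w$, and that $\E_u\Gamma_{z,u}(x)\le1$ for every $z$ and $x$. Then
\[
\E_{w,z,u}\Big[f_z(w)\,\big|\E_Q[\Gamma_{z,u}\psi_w]\big|\Big]\le8\delta .
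\]
\end{lemma}
\begin{proof}
The players share $2^{a-2}$ independent copies of $z$, which Alice scans in order. At each copy she selects it with probability $2^{2-a}f_z(w)$, aborts with probability $2^{2-a}(1-\E_zf_z(w))$, and otherwise continues. She also aborts if the list ends. Averaged over the copy, each trial stops the scan with probability $2^{2-a}$. Hence the selected copy has subprobability density $cf_z(w)$ with respect to the law of $z$, where $c\ge1-1/e$ does not depend on $w$. She sends its index, or an abort symbol, in $a$ bits.

Bob selects a copy of $u$ in the same way, with density $c'\Gamma_{z,u}(x)$ for a constant $c'\ge1-1/e$, and replies in $b$ bits. After an abort, Alice accepts with probability $1/2$. Otherwise she accepts with probability $(1+\sgn\E_Q[\Gamma_{z,u}\psi_w])/2$. The advantage of this protocol is $cc'/2\ge1/8$ times the left-hand side.
\end{proof}

A randomized program is a mixture of deterministic ones, so we assume that the program is deterministic. Let $s_0,\dots,s_T$ be its states, with $s_{t+1}=\pi_t(s_t,x_{t+1})$. We use $\PP,\E$ for the real experiment and $\E_0$ for the null experiment.

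For $i\le j$, let $N_{i,j}(s,s')$ be the probability of moving from $s$ at time $i$ to $s'$ at time $j$ on examples from $Q$. Let $N^w_{i,j}(s,s')$ be the same probability on examples from $P_w$. Define
\[
R_{i,j}=\frac{N^w_{i,j}(s_i,s_j)}{N_{i,j}(s_i,s_j)},\qquad
\tau=\min\{j:\ R_{i,j}>2^K\text{ for some }i<j\},
\]
with $\min\emptyset=\infty$. The denominators are positive along every path, because $Q$ has full support.

In the \emph{stopped} experiment, written $\tilde\PP,\tilde\E$, the example $x_{t+1}$ is drawn from $P_w$ if $t<\tau$ and from $Q$ otherwise. It agrees with the real experiment up to and including time $\tau$. The next lemma says that in the stopped experiment a short summary of two states is nearly independent of the key.

\begin{lemma}\label{lem:hybrid}
Let $0\le t\le j\le T$ and let $u$ be an independent random variable. Suppose that $|\phi_u(w)|\le1$, that $0\le\Phi_u(s,s')\le2^{b-3}$, and that $\E_u\Phi_u(s,s')\le1$ for all $s,s'$. Then $F=\E_u[\Phi_u(s_t,s_j)\phi_u(w)]$ satisfies
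\[
|\tilde\E F-\E_0F|\le8T\delta .
\]
\end{lemma}
\begin{proof}
In hybrid $i$, draw the first $i$ examples as in the stopped experiment and the others from $Q$. Hybrid $0$ gives $\E_0F$, and hybrid $j$ gives $\tilde\E F$. Hybrids $i$ and $i+1$ differ only in the law of $x_{i+1}$, and only on the event $\tau>i$.

Let $t'=\min(t,i)$ and $z=(s_{t'},s_i)$, and let $\mu$ be the null law of $z$. Set
\[
f_z(w)=\frac{\PP(z,\ \tau>i\mid w)}{\mu(z)},\qquad
\Gamma_{z,u}(x)=\E_0[\Phi_u(s_t,s_j)\mid z,\ x_{i+1}=x].
\]
Clearly $\E_{z\sim\mu}f_z(w)\le1$. By the Markov property, $f_z(w)\le R_{0,t'}R_{t',i}$. Both factors are functions of $(w,z)$, and both are at most $2^K$ whenever $f_z(w)>0$. So $f_z(w)\le2^{a-3}$. The function $\Gamma$ inherits the two bounds on $\Phi$.

The difference between the two hybrids equals
\[
\E_{w,\,z\sim\mu,\,u}\big[f_z(w)\,\phi_u(w)\,\E_Q[\Gamma_{z,u}\psi_w]\big].
\]
Lemma~\ref{lem:reject} bounds its absolute value by $8\delta$. Summing over $i<j$ proves the claim.
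\end{proof}

We now define the tilts. For $t<j$ and states $s,s'$, put
\[
A_{s,s'}(x)=\frac{N_{t+1,j}(\pi_t(s,x),s')}{N_{t,j}(s,s')},\qquad
g_{s,s'}=A_{s,s'}^{1-\theta}\,\one[A_{s,s'}\le2^m],\qquad
\varepsilon_{t,j}(w,s,s')=\big|\E_Q[g_{s,s'}\psi_w]\big|.
\]
If the denominator vanishes, set $A_{s,s'}=0$. Otherwise $A_{s,s'}$ is the density, with respect to $Q$, of $x_{t+1}$ in the null experiment given $s_t=s$ and $s_j=s'$. We abbreviate $\varepsilon_{t,j}=\varepsilon_{t,j}(w,s_t,s_j)$.

\begin{lemma}\label{lem:mild}
For all $0\le t<j\le T$, we have $\tilde\E[\varepsilon_{t,j}^2]\le16\Lambda^2T\delta$.
\end{lemma}
\begin{proof}
Take $u=(x,x')\sim Q\times Q$, and set
\[
\Phi_u(s,s')=g_{s,s'}(x)\,g_{s,s'}(x'),\qquad \phi_u(w)=\psi_w(x)\psi_w(x')/\Lambda^2 .
\]
Then $\Phi_u\le2^{2m}=2^{b-3}$, and $\E_u\Phi_u=(\E_Qg_{s,s'})^2\le1$ by Jensen's inequality. Here $F=\varepsilon_{t,j}^2/\Lambda^2$, so Lemma~\ref{lem:hybrid} gives
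\[
\tilde\E[\varepsilon_{t,j}^2]\le\E_0[\varepsilon_{t,j}^2]+8\Lambda^2T\delta .
\]

In the null experiment, $(s_t,s_j)$ is independent of $w$. For every fixed $x$,
\[
\E_0[A_{s_t,s_j}(x)\mid s_t]\le\sum_{s'}N_{t+1,j}(\pi_t(s_t,x),s')=1,
\]
and so $\E_0[g_{s_t,s_j}(x)]\le1$, again by Jensen's inequality. Apply Lemma~\ref{lem:reject} with $f=1$, $u=(s_t,s_j)$ and $\Gamma_u=g_u$. It gives $\E_0[\varepsilon_{t,j}]\le8\delta$. Since $\varepsilon_{t,j}\le\Lambda$, we get $\E_0[\varepsilon_{t,j}^2]\le8\Lambda\delta$.
\end{proof}

The memory bound is used only in the following lemma.

\begin{lemma}\label{lem:steep}
For all $0\le i<j\le T$,
\[
\PP\Big(R_{i,j}>2^K\ \text{ and }\ \sum_{t=i}^{j-1}\varepsilon_{t,j}\le1\Big)\le e\cdot2^{\theta S-(1-\theta)K}.
\]
\end{lemma}
\begin{proof}
Fix $w$ and a target state $s'$. Consider a time $t<j$ and a state $s$ with $N_{t,j}(s,s')>0$. Write $A=A_{s,s'}$, $g=g_{s,s'}$ and $v=\E_Q[A\one[A>2^m]]$. Since $\Lambda2^{-\theta m}=1/2$,
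\[
\E_Q\big[D_wA^{1-\theta}\one[A>2^m]\big]\le v/2 .
\]
By Jensen's inequality and $\theta\le1/2$, we have $\E_Qg\le(1-v)^{1-\theta}\le1-v/2$. As $\E_Q[D_wg]=\E_Qg+\E_Q[g\psi_w]$, it follows that
\begin{equation}\label{eq:step}
\E_{x\sim P_w}\big[A(x)^{1-\theta}\big]\le1+\varepsilon_{t,j}(w,s,s').
\end{equation}

Inequality \eqref{eq:step} says that, in the real experiment with key $w$,
\[
N_{t,j}(s_t,s')^{1-\theta}\prod_{l=i}^{t-1}\big(1+\varepsilon_{l,j}(w,s_l,s')\big)^{-1},\qquad t=i,\dots,j,
\]
is a supermartingale. If it reaches zero, it stays there. At $t=j$ its first factor is $\one[s_j=s']$. Therefore
\[
\PP\Big(s_j=s',\ \sum_{t=i}^{j-1}\varepsilon_{t,j}\le1\ \Big|\ w,s_i\Big)\le e\,N_{i,j}(s_i,s')^{1-\theta}.
\]
Sum this over the states $s'$ with $N_{i,j}(s_i,s')<2^{-K}N^w_{i,j}(s_i,s')$. The claim follows, because H\"older's inequality gives $\sum_{s'}N^w_{i,j}(s_i,s')^{1-\theta}\le2^{\theta S}$.
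\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\theta S\le4\lambda S/b\le a/16$ and $(1-\theta)K\ge a/8$. So the bound in Lemma~\ref{lem:steep} is at most $3\cdot2^{-a/16}$.

If $\tau=j$, then either the event in Lemma~\ref{lem:steep} occurs for some $i<j$, or $\sum_{t<j}\varepsilon_{t,j}>1$. The real and stopped experiments agree through time $\tau$. Hence, by Markov's inequality and Lemma~\ref{lem:mild},
\[
\PP\Big(\tau=j,\ \sum_{t<j}\varepsilon_{t,j}>1\Big)\le\tilde\E\Big[\Big(\sum_{t<j}\varepsilon_{t,j}\Big)^2\Big]\le16\Lambda^2T^3\delta .
\]
A union bound gives $\PP(\tau\le T)\le16\Lambda^2T^4\delta+3T^22^{-a/16}$. This bounds the difference between the real and stopped acceptance probabilities.

Finally, apply Lemma~\ref{lem:hybrid} with $t=j=T$, with $\phi=1$, and with $\Phi$ the indicator of acceptance. The stopped and null acceptance probabilities differ by at most $8T\delta$. Adding the two bounds completes the proof.
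\end{proof}

\subsection{Consequences and a Partial Converse}\label{sec:cons}

\paragraph{Extractors.} Suppose that a sign matrix satisfies the condition of \cite{GRT18} with parameters $a_1,b_1,\delta_1$. Fix a deterministic protocol and the label held by Bob. The accepted inputs form disjoint rectangles, one for each pair of messages. Those with too few columns have total measure at most $2^{a-a_1}$. Those with too few rows have total measure at most $2^{b-b_1}$. Hence
\[
\adv(a,b)\le\delta_1+2^{a-a_1}+2^{b-b_1}.
\]
With $a=\lfloor a_1/2\rfloor$ and $b=\lfloor b_1/2\rfloor$, Theorem~\ref{thm:main} recovers the tradeoff of \cite{GRT18} in its testing form, including the exponential sample bound for parities. Section~\ref{sec:bandit} shows that our hypothesis is strictly weaker.

\paragraph{Advice.} A program has \emph{$a_0$ bits of advice} if its transitions and output may depend on an $a_0$-bit function of $w$, in both experiments.

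\begin{corollary}\label{cor:advice}
Theorem~\ref{thm:main} holds for programs with $a_0$ bits of advice, with $\adv(a_0+a,b)$ in place of $\adv(a,b)$.
\end{corollary}
\begin{proof}
Apply the theorem to the prior conditioned on each value of the advice, and average. The average of the conditional values of $\adv(a,b)$ is at most $\adv(a_0+a,b)$, since Alice can prepend the advice to her message.
\end{proof}

\paragraph{Compressing one example at a time.} Say that a map $\xi:\cX\to\{0,1\}^b$ \emph{$\delta$-exposes} a key $w$ if the laws of $\xi(x)$ under $P_w$ and under $Q$ are more than $\delta$ apart in total variation.

\begin{corollary}\label{cor:dich}
Let $\Lambda$ be a constant, and let $|\cW|=2^n$, $b\ge8\lambda$ and $\delta\in(0,1)$. One of the following holds.
\begin{enumerate}
\item One $b$-bit map $\delta$-exposes at least $2^{n/2}$ keys. One program with $O(nb/\delta^2)$ bits and $O(n/\delta^2)$ examples then distinguishes each of these keys from $Q$, with error at most $1/10$.
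\item For the uniform prior on any set of at least $2^{3n/4}$ keys, constant advantage needs $\Omega(nb)$ bits or $\Omega(\min(1/\delta,2^n)^{c})$ examples, where $c>0$ is absolute.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that such a map $\xi$ exists. Each exposed key gives some set of values of $\xi$ a probability exceeding its null probability by more than $\delta$. Store $\xi(x_t)$ for all examples. Accept if one of these sets has empirical frequency exceeding its null probability by $\delta/2$. Hoeffding's inequality and a union bound prove the first claim.

Otherwise, take $a=\lfloor n/8\rfloor$. A deterministic protocol uses at most $2^a$ maps for Bob's reply, and together they expose at most $2^{5n/8}$ keys. So $\adv(a,b)\le\delta+2^{-n/8}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{The Bandit Lower Bound}\label{sec:bandit}

The hard stream has one common class, which occupies a polytope, and several rare classes outside it. Examples of both kinds match the low moments of the uniform distribution. A learner that cannot tell the two kinds apart must either miss the rare examples or explore blindly.

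Hiding directions by matching moments goes back to \citet{DKS17}. Related hard polytopes appear in \cite{DV21,Tie24}, and the link between bandit learning and intersections of halfspaces appears in \cite{BPS19}. The balance between missing and exploring is the one behind the $\sqrt T$ bounds for apple tasting \cite{HLL00,vdHFC21}.

\subsection{A Separable Stream with Matching Moments}

Fix an integer $r\ge1$. Split $z\in\{\pm1\}^{Jn}$ into $J$ blocks of length $n$, and let $Z_j(z)$ be the sum of block $j$ divided by $\sqrt n$. For a set $I$ of coordinates with parts $I_1,\dots,I_J$, write
\[
\|I\|=\sum_{j=1}^J\min(|I_j|,\,n-|I_j|).
\]
Nearly full blocks count as small, because the parity of a whole block is cheap to communicate.

\begin{lemma}\label{lem:stream}
There are constants $J,\alpha,\Lambda$, depending only on $r$, such that for all large $n$ there are probability densities $D^+,D^-\le\Lambda$ on $\{\pm1\}^{Jn}$ with these properties.
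\begin{enumerate}
\item Both are functions of $(Z_1,\dots,Z_J)$.
\item $\hat D^+(I)=\hat D^-(I)=0$ whenever $I\ne\emptyset$ and $\|I\|\le r$.
\item On the support of $D^+$, every $Z_j$ is at most $\alpha-1$.
\item On the support of $D^-$, every $Z_j$ is either at most $\alpha-1$ or in $[\alpha+1,\alpha+2]$. The second case occurs for at least one $j$.
\end{enumerate}
\end{lemma}
The construction is in Appendix~\ref{app}.

Let $k=J+1$, $n=\lfloor(d-1)/J\rfloor$ and $p\in(0,1/2]$. The key $w$ is uniform on $\{\pm1\}^{Jn}$. An example of our testing problem is a pair $(\sigma,x)$. It is \emph{rare} ($\sigma=-$) with probability $p$, and \emph{common} ($\sigma=+$) otherwise. Given $\sigma$, the vector $x$ has density $D^\sigma(w\odot x)$ under $P_w$, and is uniform under $Q$.

The bandit learner sees only $x$, padded with ones to length $d$. A common example has label $k$. The label of a rare example is the largest $j$ with $Z_j(w\odot x)>\alpha$.

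To see that this stream is separable, give class $k$ the score $0$ and class $j\le J$ the score $3^j(Z_j(w\odot x)-\alpha)$. These scores are linear in the padded vector, with a matrix whose norm $B$ depends only on $r$. On a common example, all other scores are at most $-3$. On a rare example with label $j$, the correct score is at least $3^j$ and every other score is at most $2\cdot3^{j-1}$. So the stream is $B$-separable.

This problem has large biased rectangles. Fix the first $\lceil c\sqrt n\rceil$ coordinates of both $w$ and $x$ to $1$. For a large constant $c$, the mean of $D^+(w\odot x)$ drops below $1/2$. Nevertheless, the game is hard even with messages of almost linear length.

\subsection{Hardness of the Game}

We use Beckner's complex hypercontractive inequality \cite{Bec75} in the following bilinear form. Let $0<\varrho\le1$, and let $t_1,t_2,\dots$ be real with $|t_l|\le\varrho$. For independent uniform sign vectors $w,x$ and any functions $f,g$,
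\begin{equation}\label{eq:beckner}
\Big|\E\Big[f(w)g(x)\prod_l(1+\mathrm i\,t_lw_lx_l)\Big]\Big|\le\|f\|_{1+\varrho^2}\,\|g\|_{1+\varrho^2}.
\end{equation}
Beckner treats $t_l=\varrho$. The other values follow by first applying real noise operators to $f$, which are contractions. The Fourier coefficients below are those of the XOR-fiber of a protocol, studied in \cite{GSTW23}. The next lemma is a small-advantage relative of the gap-Hamming lower bound \cite{CR12}.

\begin{lemma}\label{lem:comm}
If $\kappa=a+b$ satisfies $r\le\kappa\le n/256$, then
\[
\adv(a,b)\le2\cdot4^J\Lambda\,(64\kappa/n)^{r/2}.
\]
\end{lemma}
\begin{proof}
Fix a deterministic protocol and the value of $\sigma$. The accepted pairs $(w,x)$ form at most $2^\kappa$ disjoint rectangles $R$, with indicators $f_R(w)g_R(x)$. Put $h(I)=\sum_R\hat f_R(I)\hat g_R(I)$. The advantage given $\sigma$ is
\[
\sum_{\|I\|>r}\hat D^\sigma(I)\,h(I).
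\]

\emph{A bound on a polydisc.} Let $I_0$ be a union of blocks, and define
\[
\mathcal H(\zeta)=\sum_Ih(I\triangle I_0)\prod_{l\in I}\zeta_l
=\sum_R\E\Big[(f_R\chi_{I_0})(w)\,(g_R\chi_{I_0})(x)\prod_l(1+\zeta_lw_lx_l)\Big].
\]
We claim that $|\mathcal H(\zeta)|\le2^{\kappa\varrho^2}$ whenever $0<\varrho\le1$ and all $|\zeta_l|\le\varrho/2$. Write $\zeta_l=u_l+\mathrm iv_l$ and $t_l=v_l/(1-|u_l|)$. Then $|t_l|\le\varrho$, and
\[
1+\zeta_lw_lx_l=|u_l|\,\big(1+\sgn(u_l)w_lx_l\big)+(1-|u_l|)\,(1+\mathrm i\,t_lw_lx_l).
\]
The first parenthesis is a probability density for the pair $(w_l,x_l)$. So $\mathcal H(\zeta)$ is an average over restrictions that fix some of these pairs and leave the kernel of \eqref{eq:beckner} on the others.

Under each restriction the rectangles remain disjoint, so their measures $\mu_R$ sum to at most $1$. By \eqref{eq:beckner} and H\"older's inequality, the restricted sum has modulus at most
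\[
\sum_R\mu_R^{1/(1+\varrho^2)}\le2^{\kappa\varrho^2}.
\]
This proves the claim.

\emph{Sets with $r<\|I\|\le\kappa$.} Call $(|I_1|,\dots,|I_J|)$ the type of $I$, and fix a type with $\|I\|=\ell$. Let $I_0$ be the union of the blocks with $|I_j|>n/2$. Take $\zeta$ constant on each block, and apply Cauchy's coefficient estimate with $\varrho^2=\ell/\kappa$. The sum of $h(I)$ over the type has modulus at most
\[
2^{\kappa\varrho^2}(2/\varrho)^\ell=(16\kappa/\ell)^{\ell/2}.
\]
The coefficient $\hat D^\sigma(I)$ is constant on the type, which has $\prod_j\binom n{|I_j|}\ge(n/\ell)^\ell$ members. By Parseval's identity, it has modulus at most $\Lambda(\ell/n)^{\ell/2}$. There are at most $2^{2J+\ell}$ types with $\|I\|=\ell$. Hence these sets contribute at most
\[
4^J\Lambda\sum_{\ell>r}(64\kappa/n)^{\ell/2}\le4^J\Lambda\,(64\kappa/n)^{r/2}.
\]

\emph{Sets with $\|I\|>\kappa$.} Their types have at least $(n/\kappa)^\kappa$ members, so $|\hat D^\sigma(I)|\le\Lambda(\kappa/n)^{\kappa/2}$. Also $\sum_I|h(I)|\le\sum_R\|f_R\|_2\|g_R\|_2\le2^{\kappa/2}$. These sets contribute at most $\Lambda(2\kappa/n)^{\kappa/2}\le\Lambda(64\kappa/n)^{r/2}$.
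\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}

A bandit learner is not yet a program. When it predicts a rare label on a rare example, its feedback depends on the key. To obtain the factor $\sqrt d$, we must simulate almost $d$ such rounds, on examples that the learner chooses adaptively. We do so by redrawing these examples from pools, for which the feedback can be supplied in advance as advice.

Let $G=\lceil\ln^4d\rceil$. A \emph{pool} consists of a uniform vector $v\in\{\pm1\}^{Jn}$ and an independent uniform map $\gamma:[Jn]\to[G]$. Its members are the vectors
\[
x_c=(v_l\,c_{\gamma(l)})_{l\in[Jn]},\qquad c\in\{\pm1\}^G,
\]
each of which is uniform. Consider the $JG$ integers $\sum_lw_lv_l$, where $l$ ranges over the intersection of a block with a fiber of $\gamma$. They determine $Z_j(w\odot x_c)$ for all $j$ and $c$. Thus $O(\ln^5d)$ bits of advice give the label and the value of $D^-(w\odot x_c)$ for every member.

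The next lemma, proved in Appendix~\ref{app}, says that a pool rarely overrepresents a set of polynomially small measure. It is in the spirit of the subspace sampling theorem of \citet{KR11}.

\begin{lemma}\label{lem:pool}
Fix $C$ and an integer $\nu\ge1$. Let $g:\{\pm1\}^{Jn}\to[0,1]$ have mean $\beta\ge d^{-2C}$, and put $\omega=\E_c[g(x_c)]/\beta$. Over a random pool, $\E[\omega^\nu]=O(1)$ as $d\to\infty$, uniformly in $g$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Use the stream above, with
\[
r=\lceil36C/\epsilon\rceil,\qquad\nu=\lceil12C/\epsilon\rceil,\qquad p=\tfrac12\sqrt{d/T},\qquad H=\lfloor d^{1-\epsilon/2}\rfloor,\qquad V=d^{\epsilon/4}.
\]
Constants in $O(\cdot)$ depend only on $\epsilon$ and $C$. Suppose that $\E[M_T]<d^{-\epsilon}\sqrt{dT}$, where the expectation includes the random key. We derive a contradiction for large $d$, so that some fixed key satisfies the theorem.

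Given the learner's state in round $t$, let $g_t(x)$ be its probability of predicting a label other than $k$ on $x$. Let $\beta_t$ be the mean of $g_t$ under the uniform distribution. Call a round a \emph{probe} if the example is rare and the prediction is not $k$. In every other round, $\sigma$ and the prediction determine the feedback.

\emph{Step 1: redrawing probes.} At a probe, discard the example and the prediction, and make \emph{attempts} until one succeeds. An attempt produces a candidate $x'$ of density $g_t/\beta_t$ with probability $1/V$, and otherwise produces nothing. A candidate succeeds with probability $D^-(w\odot x')/\Lambda$. Complete the round with the successful candidate, drawing the prediction conditionally on its being different from $k$.

The successful candidate has density proportional to $g_t(x')D^-(w\odot x')$. This is the conditional law of the example given a probe. So redrawing does not change the law of the interaction. Given the key and the past, the expected number of attempts in round $t$ is at most $pV\Lambda\beta_t$.

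Say that the process \emph{halts} when it needs attempt number $H+1$, or when a probe occurs with $\beta_t<d^{-2C}$. Call a round \emph{active} if the process has not halted before it begins. Define
\[
Y=\sum_{t\text{ active}}\one[\sigma_t=+,\ \tilde y_t\ne k],\qquad\bar Y=\sum_{t\text{ active}}\beta_t .
\]
Then $Y\le M_T$. Markov's inequality and a union bound give
\begin{equation}\label{eq:halt}
\PP(\text{halt})\le pV\Lambda\,\E[\bar Y]/H+T\Lambda d^{-2C}.
\end{equation}

\emph{Step 2: simulation by a program.} Draw $H$ independent pools, and give the program their advice. The program reads pairs $(\sigma,x)$ and runs the process of Step~1 until it halts, using the $i$th pool for the $i$th attempt. It computes $\omega$ for $g_t$ and this pool. If $\omega\le V$, it proposes each member $x_c$ with probability $2^{-G}g_t(x_c)/(V\beta_t)$, and nothing with the remaining probability. If $\omega>V$, it proposes nothing. The advice supplies the success probability and the label of the candidate.

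The pool is independent of the key and of everything before this attempt. Averaged over the pool, the candidate has subprobability density at most $g_t/(V\beta_t)$. By Lemma~\ref{lem:pool}, the missing mass is
\[
\E[\omega\one[\omega>V]]/V\le\E[\omega^\nu]/V^\nu=O(d^{-3C}).
\]
So on real examples, the program and the process of Step~1 can be coupled to agree until halting, except with probability $O(Hd^{-3C})=o(1/T)$.

\emph{Step 3: exploration is blind.} Take $a=b=a_0=\lceil d^{1-\epsilon/3}\rceil$. The advice has $O(H\ln^5d)\le a_0$ bits. The program stores the learner's state, a count of attempts and two further bits. For large $d$ this is at most $ab/(64\lambda)$ bits. Lemma~\ref{lem:comm} gives
\[
\adv(a_0+a,b)=O(d^{-\epsilon r/6})=O(d^{-6C}).
\]

For each $t$, the expectation of the $t$th term of $Y$ is the acceptance probability of such a program, and the same holds for $\bar Y$. Apply Corollary~\ref{cor:advice} for each fixed choice of pools. Each of these expectations changes by $O(d^{-2C})=o(1/T)$ between the real and null experiments.

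In the null experiment, $\E_0[Y]=(1-p)\E_0[\bar Y]$ exactly. Together with Step~2, this shows that the process of Step~1 satisfies
\[
(1-p)\,\E[\bar Y]\le\E[Y]+o(1)\le d^{-\epsilon}\sqrt{dT}+o(1).
\]

\emph{Step 4: counting missed examples.} By \eqref{eq:halt}, the process halts with probability at most $O(Vd^{1-\epsilon}/H)+o(1)=o(1)$. If it does not halt, there are at most $H$ probes. Every rare round that is not a probe is a mistake. The number of rare rounds is binomial with mean $\sqrt{dT}/2$, so it exceeds $\sqrt{dT}/3$ with probability $1-o(1)$. Since $H=o(\sqrt{dT})$, we get $\E[M_T]\ge\sqrt{dT}/4$ for large $d$. This is the desired contradiction.
\end{proof}

\section{Discussion and Future Work}

We reduced memory lower bounds for learning to a game with one example and two messages. For bandit multiclass learning on separable data, this shows that the optimal number of mistakes stays near $\sqrt{dT}$ from nearly linear to almost quadratic memory, and then falls to $\tilde O(d)$. The lower bound concerns memory only. It says nothing about the running time of learners that, like the full version of SOBA, have quadratic memory. We leave three questions.

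1. In Theorem~\ref{thm:bandit}, the number of classes grows with $C/\epsilon$. Can a single value of $k$ serve for all polynomial horizons on i.i.d.\ streams?

2. The two memory bounds in Corollary~\ref{cor:dich} differ by a factor $1/\delta^2$. What is the right dependence on $\delta$ when short summaries are weakly informative?

3. Does Theorem~\ref{thm:main} extend to programs that make several passes over their examples?

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A Perceptron update on a misclassified example raises $\langle W,U\rangle$ by at least $1$ and $\|W\|_F^2$ by at most $2d$. So there are at most $2dB^2$ updates, and the entries of $W$ are integers of at most this size. This proves the first item.

For the second item, predict a uniform label with probability $\gamma$, and the Perceptron's label otherwise. Update when the uniform label is correct and differs from the Perceptron's label. Each error of the Perceptron causes an update with probability $\gamma/k$. Hence $\E[M_T]\le2kdB^2/\gamma+\gamma T$. Take $\gamma=\sqrt{d/T}$ if $T\ge d$, and use $M_T\le T$ otherwise.

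For the third item, round the entries of $U$ to multiples of $1/(4d)$. Every score changes by at most $1/8$, so the rounded matrix still predicts correctly. It lies in a known set of at most $(8dB+3)^{kd}$ matrices. Store each mistaken round's example and prediction. Predict by plurality among the matrices that would not repeat any stored mistake. Each mistake removes at least a $1/k$ fraction of them. So there are $O(d\log d)$ mistakes, and each takes $O(d)$ bits to store.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stream}]
\emph{One block.} Let $Z$ be the normalized sum of one block. We define three functions $\mu_0,\mu_1,\mu_2$ separately on each of its two parity classes. Let $\E'$ denote expectation conditioned on one class. Under $\E'$, the first $n-1$ coordinates are still uniform. So $Z$ converges in law to a standard Gaussian, and each of its moments stays bounded.

The matrix $(\E'[Z^{i+l}\one[|Z|\le1]])_{0\le i,l\le r}$ therefore converges to a positive definite matrix. Hence there is a constant $c_r$ with the following property, for large $n$. For every $v\in\R^{r+1}$, some function $\varphi_v$, equal to $\one[|Z|\le1]$ times a polynomial in $Z$, satisfies
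\[
\E'[\varphi_vZ^i]=v_i\quad(0\le i\le r),\qquad\|\varphi_v\|_\infty\le c_r\|v\|_\infty .
\]
Choose $\alpha\ge2$ so large that $v_i=\E'[Z^i\one[Z>\alpha-1]]$ satisfies $c_r\|v\|_\infty\le1/2$. Choose a prime $q\ge2c_r(\alpha+2)^r$. Set
\[
\mu_0=\one[Z\le\alpha-1]+\varphi_v,\qquad
\mu_2=\frac{\one[\alpha+1\le Z\le\alpha+2]}{\E'\one[\alpha+1\le Z\le\alpha+2]},\qquad
\mu_1=\frac{\mu_0-\varphi_{v'}/q}{1-1/q},
\]
where $v'_i=\E'[\mu_2Z^i]$.

All three functions are nonnegative, symmetric and bounded by a constant. They have mean $1$ on each parity class, so their Fourier coefficients at the full block vanish. The densities $\mu_0$ and $\mu_1$ are supported on $Z\le\alpha-1$.

On each parity class, both $\mu_0$ and $\bar\mu=(1-1/q)\mu_1+\mu_2/q$ preserve the first $r$ moments of $Z$. The sum of the characters of size $i$ is a polynomial of degree $i$ in $Z$. The sum for size $n-i$ is this polynomial times the parity. By symmetry, $\mu_0$ and $\bar\mu$ therefore have zero coefficients at every nonempty set of size at most $r$ or at least $n-r$.

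\emph{Many blocks.} We need $r$-wise independent bits of mean $1/q$ that are never all zero. Such distributions are studied in \cite{BGP12}. Here is an explicit one.

Index the $J=q^{r+1}-1$ blocks by the nonzero points of $\mathbb F_q^{r+1}$. Choose a uniform polynomial in $r+1$ variables of degree at most $r$ with zero constant term. Let $e_j$ indicate that it vanishes at $j$.

Its values at any $r$ distinct nonzero points are independent and uniform. Indeed, a product of $r$ affine forms can be made to vanish at the origin and at all but a chosen one of these points. Chevalley's theorem states that a polynomial over a finite field with zero constant term and more variables than its degree has a nonzero root. So some $e_j$ always equals $1$.

Writing $z^j$ for block $j$ of $z$, define
\[
D^+(z)=\prod_j\mu_0(z^j),\qquad D^-(z)=\E_e\prod_j\mu_{1+e_j}(z^j).
\]
The bound $\Lambda$ and properties 1, 3 and 4 are immediate.

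For property 2, let $I\ne\emptyset$ with $\|I\|\le r$. If some $I_j$ is a full block, both coefficients vanish. Otherwise at most $r$ parts $I_j$ are nonempty. By $r$-wise independence, $\hat D^-(I)$ is then the product of the coefficients of $\bar\mu$ at these parts, which is zero. The same holds for $D^+$ with $\mu_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We have $\E[\omega^\nu]=\beta^{-\nu}\,\E\prod_{i\le\nu}g(x_{c_i})$ for independent uniform $c_1,\dots,c_\nu$. Put $\vartheta=1/\ln d$, and view the $c_i$ as the rows of a $\nu\times G$ matrix. By Hoeffding's inequality, except with probability $e^{-\Omega(\ln^2d)}$, every sign pattern occurs among its columns with frequency in $(1\pm\vartheta)2^{-\nu}$. The exceptional matrices contribute $o(1)$, since $\beta^{-\nu}$ is polynomial in $d$.

Fix a nonexceptional matrix. The tuples $(x_{c_1,l},\dots,x_{c_\nu,l})$ are independent over $l$, and each pattern has probability in $(1\pm\vartheta)2^{-\nu}$. So given $x_{c_1},\dots,x_{c_{i-1}}$, the coordinates of $x_{c_i}$ are independent, with means $m_l\in[-\vartheta,\vartheta]$. The random variables $m_l$ are themselves independent and have mean zero. The conditional mean of $g(x_{c_i})$ is $g(m)$, where $g$ is extended multilinearly.

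Given $m$, draw independent signs $y_l$ with means $m_l/\vartheta$. Then $y$ is uniform, and $g(m)=\E[g(\vartheta y)\mid m]$. The hypercontractive inequality \cite{OD14} states that $\|g(\vartheta y)\|_{1+1/\vartheta}\le\|g\|_{1+\vartheta}$. Together with Jensen's inequality, it gives
\[
\|g(m)\|_{1+1/\vartheta}\le\|g\|_{1+\vartheta}\le\beta^{1/(1+\vartheta)}.
\]

Let $\Pi_i=\E\prod_{i'\le i}g(x_{c_{i'}})$, with $\Pi_0=1$. Since $0\le g\le1$, H\"older's inequality gives $\Pi_i\le(\beta\,\Pi_{i-1})^{1/(1+\vartheta)}$. Hence $\Pi_\nu\le\beta^{\nu-\nu^2\vartheta}$, and
\[
\beta^{-\nu}\Pi_\nu\le\beta^{-\nu^2\vartheta}\le e^{2C\nu^2}.\qedhere
\]
\end{proof}

\end{document}
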